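# Quand les modèles locaux décident-ils de la stabilité de descripteurs flous T-S interconnectés ?

Claude

*Autonomous unpublished manuscript*

# When do the local models decide the stability of interconnected Takagi-Sugeno descriptors?

**Résumé :**

On considère des descripteurs flous de type Takagi-Sugeno dont le membre gauche, inversible, comporte deux règles, et dont les fonctions d'appartenance varient arbitrairement. On caractérise les membres gauches pour lesquels la stabilité sous commutation des modèles locaux entraîne toujours celle du modèle flou, pour un descripteur isolé comme au sein d'un réseau.

**Mots-clés / Keywords:**

Takagi-Sugeno, Descriptors, Interconnections, Vertex conditions, Non-quadratic Lyapunov functions.

**Abstract:**

Under arbitrarily varying memberships, an explicit Takagi-Sugeno model is stable exactly when switching among its local models is stable. This paper determines when the same holds for a descriptor with an invertible left-hand side made of two rules $E^1,E^2$. Let $\Delta=(E^1)^{-1}E^2-I$. The local models decide stability in all networks built from given left-hand sides and linear subsystems if and only if each $\Delta^2$ is a multiple of $\Delta$. For an isolated descriptor with an arbitrary right-hand side, the exact condition is $\Delta^2\in\operatorname{span}\{I,\Delta\}$, and the $H_\infty$ gain is then determined up to an explicit factor. When these conditions fail, no proper closed set of membership values gives a valid test for all right-hand sides. Moreover, from order three on, the only norms that can always be checked as Lyapunov functions on the local models are the quadratic ones. Two examples illustrate the results.

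## 1 Introduction

A Takagi-Sugeno (T-S) model blends linear local models through membership functions [1], and the sector nonlinearity method gives such a representation of a nonlinear plant on a compact set [2]. For explicit models with arbitrarily varying memberships, blending has no effect on stability. Indeed, a set of matrices and its convex hull are stable together, and they have the same Lyapunov norms [3]. Any tool for switched systems, quadratic or not, can therefore be applied to the local models alone.

T-S descriptors [4] have a second family of rules, on the left-hand side, which typically describes a variable inertia. Jabri, Guelton, Manamanni and Abdelkrim [5] studied networks of such descriptors, using a non-quadratic Lyapunov function and an $H_\infty$ criterion. Here the state matrix is rational in the memberships, and the convexity argument is lost. Vertex results survive for ratios of multi-affine functions, which cover rank-one parameters [6][7], and for quadratic Lyapunov functions, by a standard congruence. For general dependence there are non-quadratic conditions for descriptors [8] and asymptotically exact Linear Matrix Inequalities for rational systems [9]. These treat the whole parameter set and do not say when its vertices would have been enough. For time-invariant polynomials, the analogous question was answered by Rantzer's convex directions [10]. We know of no such characterization for descriptors with varying memberships.

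In this article, we ask for which left-hand sides the local models decide stability. For two left rules with invertible blends, the answer is an algebraic identity, and the identity is stronger for an interconnected descriptor than for an isolated one (Theorems 1 and 2). In both cases, either the two extreme membership values suffice, or no open interval of values can be omitted from the test. Corollary 1 treats any number of premises, when the test is required to be valid on every modelling box. Theorem 3 identifies the Lyapunov norms that can be checked rule by rule.

The sufficiency parts are elementary and follow the idea of [6][7]. The contribution lies in the converses. The problem is defined first, then the results are proved and illustrated.

## 2 Definition of the problem

Consider $n$ interconnected T-S descriptors. For $i=1,\dots,n$:

$$\sum_{j=1}^{l_i}v_i^jE_i^j\,\dot x_i=\sum_{k=1}^{r_i}h_i^k\Big(A_i^kx_i+\sum_{\alpha\ne i}F_{i\alpha}^kx_\alpha\Big).\tag{1}$$

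This is the model of [5], without input or closed by a linear decentralized feedback. Gains scheduled on the left memberships are not considered. The memberships $v_i(t)$ and $h_i(t)$ are arbitrary measurable functions with values in the unit simplices. **Every blended left matrix is assumed invertible.**

A compact set $\mathcal M$ of matrices is *stable* if there are $c,\lambda>0$ such that $|x(t)|\le ce^{-\lambda t}|x(0)|$ for all solutions of $\dot x=M(t)x$ with $M(t)\in\mathcal M$ measurable. The network is *stable* if its set of state matrices is stable. It is *crisply stable* if this holds when all memberships are restricted to $\{0,1\}$, that is, under arbitrary switching among the local models.

A compact set is stable if and only if, for some norm, the logarithmic norm is negative on it (see [3]). The logarithmic norm is continuous and sublinear. Hence, if $\mathcal M$ is stable:

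- **(F1)** every compact set of nontrivial nonnegative combinations of elements of $\mathcal M$ is stable;
- **(F2)** every compact set in a small enough neighbourhood of $\mathcal M$ is stable.

For a descriptor of order $m$ with two left rules, drop the index $i$ and write

$$E_\theta=(1-\theta)E^1+\theta E^2,\qquad T=(E^1)^{-1}E^2,\qquad \Delta=T-I,$$

where $\theta\in[0,1]$ is the second membership. The invertibility assumption means that $T$ has no eigenvalue in $(-\infty,0]$. The left-hand side is of

- **class I** if $\Delta^2=a\Delta$ for some real $a$;
- **class II** if it is not of class I and $\Delta^2=a\Delta-bI$ for some real $a,b$;
- **class III** otherwise.

In class I we set $b=0$, and if $\Delta$ is scalar we choose $a$ so that $\Delta=aI$. Class I contains all pairs with $\operatorname{rank}(E^2-E^1)\le1$, including constant left-hand sides. By the Cayley-Hamilton theorem, class III requires $m\ge3$.

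Given a closed set $\Omega\subset[0,1]$, a system is *$\Omega$-stable* if it is stable when $\theta(t)$ is restricted to $\Omega$.

Finally, as in the criterion of [5], the interconnection may be viewed as an input $\varphi$:

$$E_\theta\dot x=\sum_{k=1}^r h^kA^kx+\varphi.\tag{2}$$

Stability of (2) refers to $\varphi=0$. Its $H_\infty$ gain $\rho\in[0,\infty]$ is the least constant such that

$$\int_0^{t_f}x^Tx\,dt\le\rho^2\int_0^{t_f}\varphi^T\varphi\,dt\tag{3}$$

for $x(0)=0$, all $t_f$, all $\varphi\in L^2$ and all memberships. The gain for memberships in $\{0,1\}$ is denoted by $\rho_c$.

**Notations:** $\operatorname{He}(M)=M+M^T$, the symbol $\oplus$ denotes a block-diagonal sum, and $\mathrm i^2=-1$. The subscript $*$ stands for $\theta=\theta_*$.

## 3 Exact conditions for analysis on the local models

The main result concerns networks.

**Theorem 1:**

*(a) If every subsystem of (1) has a left-hand side of class I, then (1) is stable if and only if it is crisply stable.*

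*(b) Let $(E^1,E^2)$ be of class II or III. Let $\Omega\subset[0,1]$ be nonempty and closed, and let $\theta_*\in[0,1]\setminus\Omega$. There is a network of two subsystems, the first with this left-hand side and one right rule, the second linear time-invariant of order two, such that:*

- *the network is $\Omega$-stable;*
- *for the constant membership $\theta\equiv\theta_*$, it has eigenvalues $\varepsilon\pm\mathrm i$ with $\varepsilon>0$.*

The proof uses three lemmas. The first gives sufficiency.

**Lemma 1:** *In classes I and II, $\delta(\theta)=1+a\theta+b\theta^2$ is positive on $[0,1]$, and*

$$E_\theta^{-1}=\frac{1-\theta}{\delta(\theta)}(E^1)^{-1}+\frac{\theta\,\delta(1)}{\delta(\theta)}(E^2)^{-1}.\tag{4}$$

*The two coefficients have sum $\tau(\theta)=1+b\,\theta(1-\theta)/\delta(\theta)$.*

***Proof:*** The relation $\Delta^2=a\Delta-bI$ gives

$$(I+\theta\Delta)\big((1+a\theta)I-\theta\Delta\big)=\delta(\theta)I.$$

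The first factor is invertible and the second is nonzero. So $\delta$ does not vanish, and $\delta(0)=1$. The identity also shows that $\delta(\theta)E_\theta^{-1}$ is affine in $\theta$, which is (4). The sum follows by direct computation. ∎

The second lemma is the main construction. It gives a dissipation inequality that is tight in the same single direction for every membership value.

**Lemma 2:** *Let $T$ be a real matrix with no eigenvalue in $(-\infty,0]$ and with minimal polynomial of degree $d\ge3$. Let $u,Tu,\dots,T^{d-1}u$ be linearly independent, and put $E_\theta=(1-\theta)I+\theta T$. There are an invertible matrix $N$ and an invertible symmetric matrix $H$ such that, for all $\theta\in[0,1]$,*

$$\operatorname{He}(NE_\theta)\ge0,\qquad \ker\operatorname{He}(NE_\theta)=\mathbb Ru,\tag{5}$$

$$HT=T^TH,\qquad HE_\theta u=NE_\theta u.\tag{6}$$

***Proof:*** It suffices to obtain (5) for $\theta=0,1$, together with $HT=T^TH$ and $Hu=Nu$. Indeed, (5) then holds for all $\theta$ by convexity, and

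$$NE_\theta u=-E_\theta^TN^Tu=E_\theta^TNu=E_\theta^THu=HE_\theta u.$$

The statement is invariant under a change of basis, with $N$ and $H$ transformed by congruence.

*Reduction to the cyclic case.* The annihilating polynomial of $u$ is the minimal polynomial of $T$. By the cyclic decomposition theorem, the cyclic subspace generated by $u$ has an invariant complement. Let $T'$ be the restriction of $T$ to this complement.

The principal square root $S$ of $T'$ is real, with spectrum in the open right half-plane. Choose $P'>0$ with $\operatorname{He}(P'S)>0$, and set $N'=P'S^{-1}$. Then

$$\operatorname{He}(N'T')=\operatorname{He}(P'S)>0,\qquad \operatorname{He}(N')=S^{-T}\operatorname{He}(P'S)S^{-1}>0.$$

Also, every square matrix $T'$ admits an invertible symmetric $H'$ with $H'T'=T'^TH'$ [11]. By taking direct sums, we may therefore assume that $T$ has order $d$.

In controller canonical coordinates for $(-T,u)$, the vector $u$ is the last basis vector and

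$$(sI+T)\Lambda(s)=p(s)u,\qquad \Lambda(s)=(1,s,\dots,s^{d-1})^T,\qquad p(s)=\det(sI+T).\tag{7}$$

*The symmetric parts.* Choose $c>0$ with $p(-c)\neq0$, and let $g(s)=(s+c)^{d-3}$. The polynomial $pg$ is monic, has degree $2d-3$ and is positive on $[0,\infty)$. So, for small $\eta>0$,

$$p(s)g(s)-\eta(1+s)\sum_{k=0}^{d-2}s^{2k}\ge0\qquad(s\ge0).$$

A polynomial that is nonnegative on $[0,\infty)$ has the form $\sigma_1+s\sigma_0$, where $\sigma_0,\sigma_1$ are sums of squares [12]. Here their degrees are at most $2d-4$. Restoring the terms in $\eta$, we obtain $d\times d$ matrices $Q_0,Q_1\ge0$, both with kernel $\mathbb Ru$, such that

$$p(s)g(s)=q_1(s,s)+s\,q_0(s,s),\qquad q_j(s,z):=\Lambda(s)^TQ_j\Lambda(z).$$

*The matrix $N$.* Define $\nu$ by

$$(s-z)\nu(s,z)=2q_1(s,z)+2s\,q_0(s,z)-p(s)g(z)-p(z)g(s).\tag{8}$$

The right side vanishes for $s=z$ and has degree at most $d$ in each variable. Hence $\nu(s,z)=\Lambda(s)^TN\Lambda(z)$ for a real matrix $N$. Comparing coefficients of $z^d$ gives

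$$\Lambda(s)^TNu=g(s).\tag{9}$$

Exchanging $s$ and $z$ in (8) and subtracting gives $\nu(s,z)+\nu(z,s)=2q_0(s,z)$. Thus $\operatorname{He}(N)=2Q_0$. By (7), (9) and then (8),

$$\begin{aligned}\Lambda(s)^T\operatorname{He}(NT)\Lambda(z)&=p(z)g(s)+p(s)g(z)-z\nu(s,z)-s\nu(z,s)\\&=p(z)g(s)+p(s)g(z)+(s-z)\nu(s,z)-2s\,q_0(s,z)\\&=2q_1(s,z).\end{aligned}$$

Thus $\operatorname{He}(NT)=2Q_1$, and (5) holds. If $Nw=0$, then $w^TQ_0w=0$, so $w\in\mathbb Ru$. Since $Nu\ne0$ by (9), $N$ is invertible.

*The matrix $H$.* Every vector is $f(T)u$ for some polynomial $f$, unique modulo the minimal polynomial. Define

$$(f_1(T)u)^TH(f_2(T)u)=(Nu)^Tf_1(T)f_2(T)u.$$

Then $H$ is symmetric, $HT=T^TH$ and $Hu=Nu$. The fraction $(Nu)^T(sI+T)^{-1}u=g(s)/p(s)$ is irreducible with denominator of degree $d$. So the pair $((Nu)^T,T)$ is observable, and $H$ is invertible. ∎

The third lemma is a form of LaSalle's principle. The compactness argument is known for switched systems with a non-strict quadratic Lyapunov function [13].

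**Lemma 3:** *Let $\mathcal M$ be compact, let $P>0$, and suppose that $\operatorname{He}(PM)\le0$ on $\mathcal M$. Call $M$ lossless at $x$ if $x^TPMx=0$. If $\mathcal M$ is not stable, there is a Lipschitz curve $x(t)$, $t\geq 0$, with $x^TPx\equiv1$ and*

$$\dot x(t)\in\operatorname{conv}\{Mx(t):M\in\mathcal M\text{ lossless at }x(t)\}\quad\text{for almost every }t.$$

***Proof:*** The function $x^TPx$ is nonincreasing along solutions. If it contracted by a uniform factor less than one over some fixed time, $\mathcal M$ would be stable. So there are solutions $\dot x_k=M_k(t)x_k$ with $1-1/k\le x_k^TPx_k\le1$ on $[0,k]$.

Along a subsequence, $x_k\to x$ locally uniformly and $M_k\to\bar M$ in the weak-star topology, with $\bar M(t)\in\operatorname{conv}\mathcal M$. Then $\dot x=\bar Mx$ and $x^TPx\equiv1$. Hence $x^TP\bar Mx=0$ almost everywhere. Each matrix with positive weight in $\bar M(t)$ contributes a nonpositive term, so it is lossless at $x(t)$. ∎

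***Proof of Theorem 1:***

(a) In class I we have $\tau\equiv1$, so (4) is a convex combination. Call its weights $\lambda_i^j$ for subsystem $i$. The state matrix of (1) is then a convex combination of the crisp state matrices, with weights $\prod_i\lambda_i^{j_i}h_i^{k_i}$. By (F1), crisp stability implies stability. The converse is immediate.

(b) Multiplying the first subsystem by $(E^1)^{-1}$, we may assume that $E^1=I$. The matrix $\Delta\oplus0$ satisfies a quadratic equation only in class I. So the minimal polynomial of $T\oplus1$ has degree at least three.

The vectors $u$ allowed in Lemma 2 for $T\oplus1$ form a dense open set. Choose one with $e^Tu=1$, where $e$ is the last basis vector of $\mathbb R^{m+1}$, and let $N$ be given by the lemma. On $\mathbb R^{m+2}$, set

$$\hat E_\theta=E_\theta\oplus I_2,\qquad \hat N=\begin{bmatrix}N&-e\\e^T&0\end{bmatrix},\qquad w_1=\begin{bmatrix}u\\0\end{bmatrix},\qquad w_2=\begin{bmatrix}0\\1\end{bmatrix}.$$

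Then $\operatorname{He}(\hat N\hat E_\theta)=\operatorname{He}(N(E_\theta\oplus1))\oplus0$ is positive semidefinite, with kernel $U=\operatorname{span}\{w_1,w_2\}$. The matrix $W=\hat N\hat E_*$ satisfies

$$w_1^TWw_1=w_2^TWw_2=0,\qquad w_2^TWw_1=1,\qquad w_1^TWw_2=-1.\tag{10}$$

A vector in $\ker W$ lies in $U$, and is then zero by (10). So $W$ and $\hat N$ are invertible. Define

$$P=\operatorname{He}(W)+(Ww_1)(Ww_1)^T+(Ww_2)(Ww_2)^T.$$

By (10), $P>0$, $Pw_1=-Ww_2$ and $Pw_2=Ww_1$.

Consider the network $\hat E_\theta\dot x=\hat Ax$ with $\hat A=-\hat N^{-1}P$. It has the required form, and its state matrix is $M_\theta=-(\hat N\hat E_\theta)^{-1}P$. In particular,

$$M_*w_1=w_2,\qquad M_*w_2=-w_1,\tag{11}$$

so $M_*$ has eigenvalues $\pm\mathrm i$. For $w=M_\theta x$ we have

$$x^TPM_\theta x=-w^T\hat N\hat E_\theta w\le0,$$

with equality exactly when $w\in U$.

We now prove that this network is $\Omega$-stable. Put $w_3=\hat E_*^{-1}(\hat E_1-\hat E_0)w_1$. Since $u$ is not an eigenvector of $T\oplus1$, the vectors $w_1,w_2,w_3$ are independent. If $M_\theta$ is lossless at $x$, write $M_\theta x=y_1w_1+y_2w_2$. Then

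$$M_*x=\hat E_*^{-1}\hat E_\theta M_\theta x=y_1w_1+y_2w_2+y_3w_3,\qquad y_3=(\theta-\theta_*)y_1.\tag{12}$$

Thus $y_1,y_2,y_3$ are linear functions of $x$, the same for every lossless $\theta$.

Suppose that the network is not $\Omega$-stable, and take the curve of Lemma 3. It satisfies $\dot x=y_1w_1+y_2w_2$. By (11) and (12),

$$\dot y_1=-y_2,\qquad \dot y_2=y_1,\qquad \dot y_3=0,\qquad \operatorname{dist}(\theta_*,\Omega)\,|y_1|\le|y_3|\le|y_1|.$$

The inequalities hold for all $t$ by continuity. The sinusoid $y_1$ vanishes at some time, so the constant $y_3$ is zero. Then $y_1\equiv0$ and $y_2\equiv0$. Hence $M_*x=0$, which contradicts $x^TPx=1$.

Finally, replace $\hat A$ by $\hat A+\varepsilon\hat E_*$. For small $\varepsilon>0$, the network remains $\Omega$-stable by (F2). Its state matrix at $\theta_*$ becomes $M_*+\varepsilon I$. ∎

*Remark:* The instability in (b) needs no variation of the membership, so bounds on $\dot\theta$ cannot exclude it. If $\theta$ is a $C^1$ function of the state with $\theta(0)=\theta_*$, the origin of the nonlinear network is unstable by linearization.

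For an isolated descriptor, the factor $\tau$ of Lemma 1 is only a change of time scale. This enlarges the admissible class.

**Theorem 2:** *Consider the isolated descriptor (2).*

*(a) In classes I and II, it is stable if and only if it is crisply stable. Moreover,*

$$\rho_c\le\rho\le\kappa\rho_c,\qquad \kappa=\max\{\bar\tau,1/\bar\tau\}^{1/2},\qquad \bar\tau=1+\frac{b}{2+a+2\sqrt{1+a+b}}.\tag{13}$$

*In particular, $\rho=\rho_c$ in class I.*

*(b) In class III, let $\Omega$ be any nonempty proper closed subset of $[0,1]$. There are two right rules $A^1,A^2$ for which the descriptor is $\Omega$-stable, but has an exponentially growing solution under smooth periodic memberships. For $\Omega=\{0,1\}$, this gives $\rho_c<\infty$ and $\rho=\infty$.*

***Proof:***

(a) The stability statement follows from (4) and (F1), and $\rho_c\le\rho$ is immediate.

In the new time $s=\int_0^t\tau(\theta)\,dt$, equation (2) becomes a convex combination of the equations $dx/ds=(E^j)^{-1}(A^kx+\varphi)$. For a fixed input on a bounded interval, its solution is a uniform limit of switched solutions, by the usual chattering approximation. So (3) holds in the time $s$ with the constant $\rho_c$. Returning to the time $t$ gives $\rho^2\le\rho_c^2\max\tau/\min\tau$.

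It remains to find the range of $\tau$. The positive function

$$\frac{\delta(\theta)}{\theta(1-\theta)}=\frac{1-\theta}{\theta}+2+a+\delta(1)\frac{\theta}{1-\theta}$$

has minimum $2+a+2\sqrt{\delta(1)}$ on $(0,1)$. So $\tau$ ranges between $1$ and $\bar\tau$, which proves (13).

(b) Assume that $E^1=I$, and fix $\theta_*\in[0,1]\setminus\Omega$. Take $u,N,H$ from Lemma 2, and put

$$\xi_\theta=NE_\theta u,\qquad R=(HE_*)^{-1}.$$

By (6), $R$ is symmetric, $TR=RT^T$ and $R\xi_*=u$. The vectors $\xi_\theta$ are pairwise non-parallel. They lie in the plane $\Pi=\operatorname{span}\{Nu,NTu\}$, which is orthogonal to $u$ by (5). Define

$$A^1=-N^{-1},\qquad A^2=-TRN^TR,\qquad M_\theta=E_\theta^{-1}A^1,\qquad L_\theta=E_\theta^{-1}A^2.$$

*First rule.* We have $M_\theta=-(NE_\theta)^{-1}$. By (5), $\operatorname{He}(M_\theta)\le0$ with kernel $\mathbb R\xi_\theta$, and

$$M_\theta\xi_\theta=-u.\tag{14}$$

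*Second rule.* We have $L_0=-R(NT)^TR$ and $L_1=-RN^TR$. Both have negative semidefinite symmetric part, with kernel $\mathbb R\xi_*$. Moreover,

$$\big(\theta_*L_0+(1-\theta_*)L_1\big)\xi_*=-R(NE_*)^Tu=R\xi_*=u.\tag{15}$$

For $0<\theta<1$,

$$E_\theta\operatorname{He}(L_\theta)E_\theta^T=(1-\theta)\operatorname{He}(L_0)+\theta\,T\operatorname{He}(L_1)T^T.$$

This matrix is negative definite, because $T^T\xi_*=R^{-1}Tu$ is not parallel to $\xi_*=R^{-1}u$.

*Stability on $\Omega$.* Suppose that $\{M_\theta,L_\theta:\theta\in\Omega\}$ is not stable, and apply Lemma 3 with $P=I$. The resulting curve lies in the union of the disjoint compact sets

$$Z_\Omega=\{\pm\xi_\theta/|\xi_\theta|:\theta\in\Omega\},\qquad Z_*=\{\pm\xi_*/|\xi_*|\}.$$

Being connected, it lies in one of them.

- At a point of $Z_\Omega$, exactly one matrix of the family is lossless, and it is an $M_\theta$. By (14), $\dot x$ is a nonzero multiple of $u$. This is impossible for a curve in $\Pi$.
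- In $Z_*$ the curve is constant, and only $L_0,L_1$ can be lossless. Then $0=(\mu L_0+(1-\mu)L_1)x=T^{-1}E_\mu A^2x$ for some $\mu\in[0,1]$. This is impossible, since all the factors are invertible.

So the family is stable, and the descriptor is $\Omega$-stable by (F1).

*Instability.* Replace $A^1$ by $A^1+\varepsilon E_*$. For small $\varepsilon>0$, $\Omega$-stability persists by (F2). By (14) and (15), the matrix

$$G=(M_*+\varepsilon I)+\theta_*L_0+(1-\theta_*)L_1$$

satisfies $G\xi_*=\varepsilon\xi_*$. Use these three state matrices periodically, for times $\eta$, $\eta\theta_*$ and $\eta(1-\theta_*)$. The monodromy matrix is $I+\eta G+O(\eta^2)$, so its spectral radius exceeds one for small $\eta>0$. This persists after mollifying the memberships, since the monodromy matrix depends continuously on them in $L^1$.

Finally, an input $\varphi$ can steer $x$ from zero to any state in one period. Hence $\rho=\infty$. If $\Omega=\{0,1\}$, crisp stability gives $\rho_c<\infty$. ∎

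*Remark:* Mechanical models have $E^j=I\oplus J^j$, with inertia matrices $J^j>0$. The identity block excludes class II. If $J^2-J^1$ is indefinite, then $\Delta$ has a positive, a negative and a zero eigenvalue, so the left-hand side is of class III. This is the case for a pendulum on a cart. The right-hand sides constructed above need not have mechanical form, however.

With several premises, the left matrix $E_i(\vartheta_i)$ is a multi-affine function of $\vartheta_i\in[0,1]^{p_i}$. The designer chooses a *modelling box* in this cube, with nonempty interior and sides parallel to the axes. The left rules are the values of $E_i$ at its corners, with product memberships [2]. Stability then refers to arbitrary variations of $\vartheta_i$ in the box.

**Corollary 1:** *Let each $E_i$ be multi-affine and invertible on $[0,1]^{p_i}$. Suppose that $n\ge2$ and that every subsystem has order at least two. The following are equivalent.*

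1. *For all modelling boxes and all right-hand sides, crisp stability implies stability.*
2. *For every subsystem $i$, premise $q$ and point $\vartheta$, the matrix $D=E_i(\vartheta)^{-1}\partial_qE_i(\vartheta)$ satisfies $D^2\in\mathbb RD$.*

*For $n=1$ and any order, the same equivalence holds with $D^2\in\operatorname{span}\{I,D\}$.*

***Proof:*** On a segment from $\vartheta$ to $\vartheta+\ell e_q$, with $\ell\ne0$, the function $E_i$ is a two-rule left-hand side with $\Delta=\ell D$. Its class does not depend on $\ell$.

Assume 2, and apply Lemma 1 to one coordinate at a time. Every inverse on a box is then a convex combination of the corner inverses, or a nonnegative combination if $n=1$. Statement 1 follows as in Theorems 1(a) and 2(a).

If 2 fails, choose an offending segment and freeze all other premises. Apply Theorem 1(b), or Theorem 2(b) if $n=1$, with $\Omega=\{0,1\}$. For $n\ge2$, place the linear neighbour in two coordinates of another subsystem, and give all unused coordinates the dynamics $\dot x=-x$. This is possible because the frozen left matrices are invertible.

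Now enlarge the segment and the frozen points to thin boxes. Crisp stability persists by (F2), and the destabilizing memberships remain admissible. ∎

The last result fixes the Lyapunov function instead of the left-hand side. Given a norm $V$ on $\mathbb R^m$, call $M$ *contracting* if its logarithmic norm is negative. Equivalently, $V(e^{tM}x)\le e^{-\lambda t}V(x)$ for some $\lambda>0$ and all $x$ and $t\ge0$. Contracting matrices are invertible and form a convex cone.

Say that $V$ *can be checked rule by rule* if, for all invertible $E^1,E^2$ and all $A$,

$$(E^1)^{-1}A\text{ and }(E^2)^{-1}A\text{ contracting}\ \Longrightarrow\ E_\theta^{-1}A\text{ contracting for all }\theta\in[0,1].$$

Here $E_\theta=E^1\big(\theta(E^1)^{-1}+(1-\theta)(E^2)^{-1}\big)E^2$ is automatically invertible.

**Theorem 3:** *A norm $V$ on $\mathbb R^m$ can be checked rule by rule if and only if $m\le2$ or $V^2$ is a quadratic form.*

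***Proof:*** For $m\le2$, apply Lemma 1. If $V(x)^2=x^TX^{-1}x$, then $E^{-1}A$ is contracting exactly when $\operatorname{He}(AXE^T)<0$. This standard condition is linear in $E$, which proves sufficiency.

For the converse, we use Kakutani's theorem [14]: a real normed space of dimension at least three is an inner product space if every two-dimensional subspace is the range of a projection of norm one. Below, $\|\cdot\|$ is the operator norm induced by $V$.

Taking $A=-I$ shows that $\mathcal N=\{E:-E^{-1}\text{ is contracting}\}$ is convex. For $E\in\mathcal N$ and $s>0$,

$$E(E+sI)^{-1}=\int_0^\infty e^{-t}e^{-tsE^{-1}}dt.$$

Hence

$$\|E(E+sI)^{-1}\|\le1,\qquad \|(E+sI)^{-1}\|\le2/s.\tag{16}$$

By the second bound, the invertibility of $E+sI$ and both bounds extend to the closure $\overline{\mathcal N}$.

Let $C$ be a projection of norm one, and let $E=C+\varepsilon(I-C)$ with $0<\varepsilon<1$. Then

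$$e^{-tE^{-1}}=e^{-t/\varepsilon}I+(e^{-t}-e^{-t/\varepsilon})C$$

has norm at most $e^{-t}$. So $C\in\overline{\mathcal N}$.

Now let $Y$ be any plane through the origin. Choose a unit vector $x_1\in Y$ and a functional $f_1$ of norm one with $f_1^Tx_1=1$. Choose a unit vector $x_2\in Y\cap\ker f_1^T$, and choose $f_2$ likewise. Both pairs $x_1,x_2$ and $f_1,f_2$ are independent. Therefore

$$K=\tfrac12\big(x_1f_1^T+x_2f_2^T\big)$$

has range $Y$. It belongs to $\overline{\mathcal N}$ by convexity.

By (16), $K(K+sI)^{-1}$ has a limit point $C_Y$ as $s\downarrow0$, with norm at most one and range in $Y$. Also,

$$K(K+sI)^{-1}K=K-sK(K+sI)^{-1}\longrightarrow K.$$

So $C_YK=K$, and $C_Y$ is a projection of norm one onto $Y$. Kakutani's theorem concludes the proof. ∎

*Remark:* Gripenberg [15] linked Hilbert structure to the accretivity of inverses of accretive relations. Theorem 3 assumes only that the inverses form a convex set. It covers polyhedral norms, maxima of quadratic norms and roots of positive definite convex forms. It does not concern membership-dependent Lyapunov functions such as that of [5].

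## 4 Numerical examples

In the example of [5], the two left matrices of each subsystem differ by a matrix of rank one. These left-hand sides are of class I, so Theorem 1(a) applies to any network (1) built on them. The following examples show the other classes.

**Example 1 (class II).** Let $\sigma=\theta-\frac12\in[-\frac12,\frac12]$, and consider

$$\begin{bmatrix}1&\sigma\\\sigma&1\end{bmatrix}\begin{bmatrix}\dot x_1\\\dot x_2\end{bmatrix}=\begin{bmatrix}-2&0\\0&-1\end{bmatrix}\begin{bmatrix}x_1\\x_2\end{bmatrix}+\begin{bmatrix}2&-1\\0&0\end{bmatrix}\begin{bmatrix}x_3\\x_4\end{bmatrix},$$

$$\dot x_3=-x_1+x_3-x_4,\qquad \dot x_4=x_1.$$

The inertia is symmetric positive definite, with $a=4/3$ and $b=-4/3$. For any isolated descriptor with this inertia, the local models decide stability and $\rho\le(2/\sqrt3)\rho_c$.

For the network, the function

$$V=x_2^2+x_3^2+(x_1-x_3)^2+(x_1-x_3+x_4)^2$$

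satisfies

$$\dot V=-2(x_1-x_3)^2-2(1-\sigma^2)\dot x_2^2.$$

A lossless curve therefore has $\dot x_1=-x_4$, $\dot x_4=x_1$, and $x_2=\sigma x_4$ constant. If $\sigma$ stays away from zero, the curve must vanish. By Lemma 3, the network is stable under all variations with $\eta\le|\sigma|\le\frac12$, for each $\eta\in(0,\frac12]$. In particular, it is crisply stable.

At $\sigma=0$, however, it has the solution $(\cos t,0,\cos t,\sin t)$. Adding $\varepsilon x$ to the right-hand side, with small $\varepsilon>0$, preserves crisp stability and makes this oscillation grow.

**Example 2 (class III).** Identify $\mathbb R^4$ with $\mathbb C^2$, and take $E_\theta\dot z=-z$ with

$$E^1=\begin{bmatrix}1+4\mathrm i&0\\-4&1\end{bmatrix},\qquad E^2=\begin{bmatrix}1&-4\\0&1+4\mathrm i\end{bmatrix}.$$

For $V(z)=\max\{|z_1|,|z_2|\}$, both local models have logarithmic norm

$$\max\{-1/17,\,-1+4/\sqrt{17}\}<0.$$

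So $V$ is a strict common Lyapunov function for them. Yet $E_{1/2}(1,1)^T=(-1+2\mathrm i)(1,1)^T$, and the equal blend of the two rules has the unstable eigenvalue $(1+2\mathrm i)/5$.

## 5 Conclusion

For T-S descriptors with two left rules, invertible blends and arbitrarily varying memberships, the validity of an analysis on the local models is decided by the matrix $\Delta$.

| Class | Valid for every isolated descriptor | Valid in every network with class I neighbours | Gain in isolation |
|---|---|---|---|
| I | yes | yes | $\rho=\rho_c$ |
| II | yes | no | $\rho_c\le\rho\le\kappa\rho_c$ |
| III | no | no | $\rho$ can be infinite with $\rho_c$ finite |

In each negative case, no grid of membership values fixed independently of the right-hand side repairs the test. From order three on, only quadratic norms can always be checked rule by rule. With several premises, the conditions are exact when all modelling boxes are considered. A classification for one fixed polytope with more than two left rules, and for singular left-hand sides, is not obtained here.

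## References

[1] T. Takagi, M. Sugeno. Fuzzy identification of systems and its applications to modeling and control. *IEEE Trans. Systems, Man, and Cybernetics*, 15, 1985.

[2] K. Tanaka, H. O. Wang. *Fuzzy Control Systems Design and Analysis: A Linear Matrix Inequality Approach*. Wiley, 2001.

[3] A. P. Molchanov, Ye. S. Pyatnitskiy. Criteria of asymptotic stability of differential and difference inclusions encountered in control theory. *Systems & Control Letters*, 13, 1989.

[4] T. Taniguchi, K. Tanaka, H. O. Wang. Fuzzy descriptor systems and nonlinear model following control. *IEEE Trans. Fuzzy Systems*, 8, 2000.

[5] D. Jabri, K. Guelton, N. Manamanni, M. N. Abdelkrim. Synthèse non quadratique H∞ de contrôleurs décentralisés pour un ensemble de descripteurs flous T-S interconnectés. arXiv, September 2019.

[6] S. Boyd, Q. Yang. Structured and simultaneous Lyapunov functions for system stability problems. *International Journal of Control*, 49, 1989.

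[7] F. Garofalo, G. Celentano, L. Glielmo. Stability robustness of interval matrices via Lyapunov quadratic forms. *IEEE Trans. Automatic Control*, 38, 1993.

[8] A. C. dos Santos Paulino. *Robust Analysis of Uncertain Descriptor Systems Using Non Quadratic Lyapunov Functions*. PhD thesis, University of Strasbourg, 2018.

[9] G. Chesi. Sufficient and necessary LMI conditions for robust stability of rationally time-varying uncertain systems. *IEEE Trans. Automatic Control*, 58, 2013.

[10] A. Rantzer. Stability conditions for polytopes of polynomials. *IEEE Trans. Automatic Control*, 37, 1992.

[11] O. Taussky, H. Zassenhaus. On the similarity transformation between a matrix and its transpose. *Pacific Journal of Mathematics*, 9, 1959.

[12] G. Pólya, G. Szegő. *Problems and Theorems in Analysis II*, Part VI. Springer, 1976.

[13] M. Balde, P. Jouan. Geometry of the limit sets of linear switched systems. *SIAM J. Control and Optimization*, 49, 2011. arXiv:1004.5302.

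[14] S. Kakutani. Some characterizations of Euclidean space. *Japanese Journal of Mathematics*, 16, 93–97, 1939.

[15] G. Gripenberg. On the accretivity of the inverse of an accretive relation. *Proc. American Mathematical Society*, 64, 91–92, 1977.
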